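# Collective Choice without Prior Agreement: Equilibrium Selection by Private Gaussian Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic collective choice game of Salhab, Malhamé and Le Ny, agents with linear dynamics pick one of $l$ destinations while trying to stay near the population mean. Every destination can support an equilibrium, so the agents must agree beforehand on which one to play. We study the game when the center of the initial distribution is not public. Each agent sees only its own type, which is Gaussian with spread $\varepsilon$ around an unknown center with a fixed, sufficiently diffuse prior. We assume controllable dynamics, at least as many agents as type dimensions, and a geometric condition. This condition holds for affinely independent destinations, and for arbitrary destinations if types include private preferences. For any horizon and any strength of the social effect, we prove that *every* Bayesian Nash equilibrium has a cost per agent within $O(\varepsilon)$ of the centralized optimum, uniformly in the population size. No decentralized strategies, even cooperative ones, achieve a smaller order. The proof uses a monotonicity formula and needs no strategic complementarity. Two examples show that the geometric condition cannot simply be dropped, and that iterated deletion of destinations does not yield the result.

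## I. Introduction

A swarm looking for a nest, or a team of robots with several sites to visit, often cares more about staying together than about where it goes. Any site can then be self-fulfilling: if the others are expected to head there, it is best to follow. A model of such a group should explain which site is chosen, and whether it is the right one.

Salhab, Malhamé and Le Ny [1] describe this situation by a mean field game (MFG) [5], [6] with linear dynamics and a terminal cost that is a minimum over destinations. They identify its equilibria with the fixed points of a map acting on the shares of the destinations. As in the static model of Brock and Durlauf [4], there may be several. They therefore call for an a priori agreement, and suggest that the agents will settle on the fixed point of least total cost. Nothing in their game enforces this choice. Later work treats cooperative agents [2] and noisy dynamics [3].

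Selection among MFG equilibria has been obtained through a vanishing common noise [7], [8] and through limits of noisy $N$-player games. Recent results of the second kind select minimizers of the potential in linear quadratic games [9] and, for generic initial conditions, in submodular games [10]. These mechanisms let the agents react to the evolving population or to the noises that drive it. The strategies of [1] use no such observations.

Economists have another mechanism, the global game [11], [12], in which players receive private noisy signals of the payoffs. Its limit theorems rest on contagion from types that have a dominant action. They cover $2\times2$ games [11], supermodular games [13], [14], and monotone games with a $p$-dominance property [16]; see [15] for recent work on the supermodular case, including a criterion of Veiel. For potential games, Ui [17] shows that a class of small informational perturbations admits *some* equilibrium close to the potential maximizer. Destinations in $\mathbb R^n$ have no natural order, and dispensing with an agreement requires a statement about *all* equilibria. To our knowledge, no such statement is available for Gaussian signals and general unordered alternatives. We prove one for the game of [1], with the optimal rate.

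## II. Problem Statement and Contributions

### A. The Game with an Unknown Center

A center $\theta\in\mathbb R^d$ is drawn from a density $\pi$. Agent $i\in\{1,\dots,N\}$ observes only its type $z_i=\theta+\varepsilon\xi_i$, where $0<\varepsilon\le1$ and the $\xi_i$ are standard Gaussian vectors, independent of each other and of $\theta$. It chooses a control $u_i$ and one of $l\ge2$ distinct destinations $p_{j_i}\in\mathbb R^n$. Its dynamics and cost are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i(0)=x^0(z_i),$$
$$J_i=\int_0^T\Big(\frac q2|x_i-\bar x|^2+\frac r2|u_i|^2\Big)dt+\frac M2|x_i(T)-p_{j_i}|^2-b_{j_i}(z_i).\tag{1}$$
Here $\bar x=\frac1N\sum_ix_i$ and $q,r,M>0$. The maps $x^0$ and $b_j$ are affine, so any Gaussian covariance is allowed. The number $b_j(z_i)$ is a private preference for $p_j$. When $b_j=0$, optimizing over $j_i$ gives the terminal cost of [1].

**Definition 1.** A strategy makes $(u_i,j_i)$ a measurable function of $z_i$ and of an independent private random variable, with $\mathbb E\int_0^T|u_i|^2dt<\infty$. An *equilibrium* is a profile of strategies from which no agent can lower $\mathbb EJ_i$ by deviating. In the mean field game, $N=\infty$, all agents use the same strategy and $\bar x=\mathbb E[x_i\mid\theta]$ is held fixed in a deviation.

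For finite $N$ these are exact equilibria, and they may be mixed or asymmetric.

**Assumption 1.** The pair $(A,B)$ is controllable. The prior has a finite second moment, and $\log\pi$ is $\kappa$-Lipschitz for some $\kappa\le1$.

An example is $\pi(\theta)\propto e^{-\kappa|\theta-\theta_0|}$.

### B. Geometry of the Destinations

Without the social effect, an agent of type $z$ that chooses $p_j$ pays at best
$$c_j(z)=\tfrac12\big(p_j-e^{AT}x^0(z)\big)^\top C_0\big(p_j-e^{AT}x^0(z)\big)-b_j(z),$$
where $C_0^{-1}=\frac1MI+\frac1r\int_0^Te^{At}BB^\top e^{A^\top t}dt$. Let $j^*(z)$ minimize $c_j(z)$, and put
$$g_j=c_j-\min_kc_k,\qquad J^*=\mathbb E\min_jc_j(z_i).$$
No policy, centralized or not, has an expected cost per agent below $J^*$. The $c_j$ have the same quadratic part, so there are vectors $a_j$ such that each $c_k(z)-c_j(z)-(a_j-a_k)\cdot z$ is constant.

**Assumption 2.** Some type is indifferent between all destinations, that is, $c_1=\dots=c_l$ at some point. The $a_j$ are distinct and no three of them lie on a line.

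We place the indifferent type at the origin, so that $g_j(z)=\max_k(a_k-a_j)\cdot z$. Assumption 2 holds in two basic cases.

1. *Types are initial positions.* Here $x^0$ is invertible and $b_j=0$. The assumption holds if the $p_j$ lie on an ellipsoid $(p-p^\circ)^\top C_0(p-p^\circ)=\text{const}$. Affinely independent points always do, which covers the destinations simulated in [1].
2. *Types are initial positions and preferences.* Here $z\mapsto(x^0,b_1,\dots,b_l)$ is invertible. The assumption holds for any number and any arrangement of destinations.

### C. The Global Games Approach and our Contributions

Our main result is Theorem 9. Under Assumptions 1 and 2, suppose that $N\ge\max\{2,d\}$ and that $\kappa$ is below a threshold independent of $\varepsilon$ and $N$. Then every equilibrium costs at most $J^*+C\varepsilon$ per agent, and the expected share of agents that miss the best destination $p_{j^*(\theta)}$ is at most $C\sqrt\varepsilon$. For tightly grouped populations, the outcome suggested in [1] thus follows from individual optimization alone. Theorem 10 shows that the order $\varepsilon$ is optimal among all decentralized strategies. We do not claim that the equilibrium is unique for fixed $\varepsilon$.

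Sections III and IV reduce the game to a fixed point problem for the choices, using an expansion in higher order expectations as in [18]. Section V contains the main argument. Where only two destinations compete, we localize the threshold argument of [11], [12]. Where more compete, we derive a balance law from the envelope theorem and test it against dilations. This device comes from the Pohozaev identity [19] and from monotonicity formulas for elliptic systems [20]. Our measure of dispersion is a version of the heat content energy of [21], whose inner variations are studied in [22]. Section VI draws the conclusions about costs, Section VII gives the two examples, and Section VIII concludes.

### D. Notation

We write $\langle f\rangle=\frac1N\sum_if_i$, $(Wf)_i=\frac1{N-1}\sum_{i'\ne i}f_{i'}$ and $q_N=q(1-1/N)^2$. For $N=\infty$ there is one representative index, $W=I$ and $q_N=q$. With $\xi$ a standard Gaussian vector, let
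$$\Gamma f(z)=\mathbb Ef(z+\varepsilon\xi),\qquad Qf(z)=\mathbb E[f(\theta)\mid z_i=z],\qquad G=Q\Gamma.$$
Thus $Gf(z)$ is the value that an agent of type $z$ expects $f$ to take at another agent's type.

The closed ball of radius $L$ is $\mathcal B(z,L)$, and
$$\|f\|_*=\sup_z\Big\langle\int_{\mathcal B(z,1)}|f_i|\Big\rangle.$$
The inner product and norm of $H=L^2([0,T];\mathbb R^n)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Unless stated otherwise, positive constants $c,C$ are independent of $N$, $\varepsilon$, $\pi$ and the equilibrium.

## III. Tracking Problem

Fix a type $z$, a destination $p_j$ and a path $y\in H$. The tracking problem is to minimize (1) with $q|x_i-\bar x|^2$ replaced by $q_N|x_i-y|^2$.

**Lemma 1.** There are linear maps $F_0,F:\mathbb R^n\to H$ and a self-adjoint operator $R$ on $H$ such that the optimal path is $F_0x^0(z)+Fp_j+Ry$. Here $0\le R\le\tau I$, with $\tau<1$ independent of $N$. The optimal cost is
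$$c_j(z)+\frac{q_N}2\big(y-y_j(z),(I-R)(y-y_j(z))\big),\tag{2}$$
where $y_j(z)=(I-R)^{-1}(F_0x^0(z)+Fp_j)$ is the optimal path without social effect. The matrices
$$K_k=q_NF^*R^{k-1}F,\qquad k\ge1,$$
satisfy $0\le K_k\le C\tau^kI$. Under Assumption 1, $K_1\ge cI$ and $K_2\ge cI$.

*Proof:* See Appendix A.

We write $K=\sum_kK_k$ and $|p|_k^2=p^\top K_kp$.

**Remark 1.** Suppose that $\theta$ is public and $N=\infty$, as in [1], and let $\bar p$ be the mean destination. By (2), up to a term independent of $j$, choosing $p_j$ costs
$$c_j(\theta)+\tfrac12(p_j-\bar p)^\top K(p_j-\bar p)+O(|z-\theta|).$$
If $\theta$ is near the indifferent type and $\varepsilon$ is small, best responses map a neighborhood of each consensus into itself. By Kakutani's theorem, every destination, including the worst, then attracts nearly everybody in some equilibrium. The resulting loss does not vanish with $\varepsilon$.

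## IV. Fixed Point with an Unknown Center

Assumption 1 is in force from now on. A *choice profile* $\lambda$ gives the probability $\lambda_{ij}(z)$ that agent $i$ of type $z$ chooses $p_j$. Let $\bar p_i=\sum_j\lambda_{ij}p_j$, and define the scores
$$U_{ij}=-g_j-\tfrac12p_j^\top Kp_j+\sum_{k\ge1}p_j^\top K_k(W^kG^k\bar p)_i+q_N\sum_{k\ge1}\big(Fp_j,R^{k-1}F_0(G^kx^0-x^0)\big).\tag{3}$$
A profile is a *best response* to $\lambda$ if, for all $i$ and almost all $z$, it uses only destinations that maximize $U_{ij}(z)$.

**Lemma 2.** A choice profile comes from an equilibrium if and only if it is a best response to itself. Any nonempty, convex, weak-$*$ closed set of profiles that contains a best response to each of its elements contains such a profile. In particular, equilibria exist.

*Proof:* See Appendix A.

The next lemma isolates the effect of the prior.

**Lemma 3.** There is $c_1>0$ such that, if $\kappa\varepsilon\le c_1$, then for $f=\bar p$ and for $f=x^0$,
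$$\sum_k\tau^k\|(G^k-\Gamma^{2k})f\|_\infty\le C\kappa\varepsilon^2\|\nabla\Gamma f\|_\infty,\qquad\sum_k\tau^k\|\nabla(G^k-\Gamma^{2k})f\|_\bullet\le C\kappa\varepsilon\|\nabla\Gamma f\|_\bullet,$$
where $\bullet$ is either $\infty$ or $*$. Consequently the scores are Lipschitz, and
$$U_{ij}=-g_j-\tfrac12p_j^\top Kp_j+\sum_kp_j^\top K_k(W^k\Gamma^{2k}\bar p)_i+e_{ij},\tag{4}$$
with $|e_{ij}|\le C\kappa\varepsilon$ and $\|\nabla e_{\cdot j}\|_*\le C\kappa\varepsilon(1+\|\nabla\Gamma\bar p\|_*)$.

*Proof:* See Appendix A.

## V. Dispersion of the Choices

In this section Assumption 2 holds, $\kappa\varepsilon\le c_1$ and $N\ge\max\{2,d\}$. We fix an equilibrium profile $\lambda$ and modify it on a null set so that every type maximizes its score. By (4), $|U_{ij}+g_j|\le D/2$ for a constant $D$. Hence $p_j$ is never chosen where $g_j>D$.

Put $v^k=\Gamma^k\bar p$ and $[f,f']_k=\langle f^\top K_kW^kf'\rangle$, a symmetric bilinear form. Define the following functions on $\mathbb R^d$:
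$$\delta=\Big\langle\sum_j\lambda_{ij}g_j\Big\rangle,\qquad V_k=\frac12\Big\langle\sum_j(\Gamma^k\lambda_{ij})|p_j|_k^2\Big\rangle-\frac12[v^k,v^k]_k,$$
$$(S_k)_{mm'}=k\varepsilon^2[\partial_mv^k,\partial_{m'}v^k]_k,\qquad V=\sum_kV_k,\qquad S=\sum_kS_k.$$
The function $\delta$ is the loss from choosing inferior destinations, and $V$ measures disagreement. Indeed,
$$V_k(z)=\tfrac14\mathbb E|p-p'|_k^2,\tag{5}$$
where $p$ and $p'$ are the choices of a uniformly drawn agent $i$ and of an agent drawn from row $i$ of $W^k$, with independent $\mathcal N(z,k\varepsilon^2I)$ types and independent randomizations. Both $\delta$ and $V$ are bounded, so
$$\mathcal E=\|\delta+V\|_*$$
is finite. Our aim is to prove that $\mathcal E\le C\varepsilon$.

### A. Regions with Two Competing Destinations

Let $g(z)$ be the second smallest of $g_1(z),\dots,g_l(z)$. For $\Lambda>0$, let $\mathcal T$ be the set of types at which $g_j\le\Lambda$ for at least three indices.

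**Lemma 4.** There are constants $\Lambda$ and $C_1$ such that every agent of type $z\notin\mathcal T$ with $g(z)>C_1\varepsilon$ chooses $p_{j^*(z)}$. Moreover, for all $z$ and all $L\ge1$,
$$\int_{\mathcal B(z,L)}(\delta+V)\le CL^{d-2}\mathcal E+CL^d\varepsilon.\tag{6}$$
If $l=2$, then $\mathcal E\le C\varepsilon$.

*Proof:* See Appendix B.

The set $\mathcal T$ is a neighborhood of a set of codimension two. It does not shrink with $\varepsilon$, and a different argument is needed inside it.

### B. A Balance Law

**Lemma 5.** For every smooth, compactly supported vector field $X$,
$$\left|\int\Big\{\Big\langle\sum_j\lambda_{ij}\operatorname{div}(g_jX)\Big\rangle+V\operatorname{div}X-\sum_{m,m'}S_{mm'}\,\partial_mX_{m'}\Big\}dz\right|\le C_X(\varepsilon+\kappa\mathcal E).\tag{7}$$
The constant depends on $X$ only through its $C^2$ norm and the diameter of its support.

*Proof:* See Appendix B.

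The Cramér–Rao inequality gives $\operatorname{tr}S\le2V$. Because the choice is discrete, this holds with a uniform margin.

**Lemma 6.** Let $d\ge2$ and $\eta=1/(8l^2)$. For every unit vector $\nu$ and every $s\in[0,d-1]$,
$$|\nu^\top S\nu|\le2V,\qquad\operatorname{tr}S-s\,\nu^\top S\nu\le2(1-\eta)V.$$

*Proof:* See Appendix B.

### C. Monotonicity

Tested against a dilation, (7) makes the integral of $\delta+V$ over a ball of radius $L$ grow at least like $L^{d-2+\eta}$, up to small errors. This is faster than (6) permits.

**Lemma 7.** Let $d\ge2$, $\alpha=d-2+\eta$ and $L\ge1$. Suppose that $a_j\cdot z_1$ is the same for all $j$ such that $g_j\le D$ somewhere in $\mathcal B(z_1,2L)$. Then
$$\int_{\mathcal B(z_1,L)}\frac{\delta+V}{(1+|z-z_1|^2)^{\alpha/2}}\,dz\le C_2L^{-\eta}\mathcal E+C_L(\varepsilon+\kappa\mathcal E),$$
where $C_2$ is independent of $L$, and neither constant depends on $z_1$.

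*Proof:* See Appendix B.

**Theorem 8.** Under the assumptions of this section, there is $\kappa_0\in(0,c_1]$ such that $\mathcal E\le C\varepsilon$ whenever $\kappa\le\kappa_0$.

*Proof:* See Appendix B.

## VI. Social Optimality of the Equilibria

Let $\mathsf p$ be the probability that two distinct agents, drawn at random, choose different destinations.

**Theorem 9.** Under Assumptions 1 and 2, there are $\kappa_0>0$ and $C$, depending only on $A,B,q,r,M,T$, the destinations and the maps $x^0,b_j$, with the following property. If $\kappa\le\kappa_0$, $0<\varepsilon\le1$ and $\max\{2,d\}\le N\le\infty$, then equilibria exist, and every equilibrium satisfies
$$J^*\le\langle\mathbb EJ_i\rangle\le J^*+C\varepsilon,\qquad\mathsf p\le C\varepsilon,\qquad\big\langle\mathbb P(j_i\ne j^*(\theta))\big\rangle\le C\sqrt\varepsilon.$$

*Proof:* See Appendix C.

**Theorem 10.** Under Assumptions 1 and 2, a planner who observes $\theta$ and all types can achieve a cost per agent of at most $J^*+C\varepsilon^2$. On the other hand, there are $c,\varepsilon_0>0$, depending also on $\pi$, such that for $\varepsilon\le\varepsilon_0$ and $2\le N\le\infty$, every profile of strategies in the sense of Definition 1 satisfies
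$$\langle\mathbb EJ_i\rangle\ge J^*+c\varepsilon.$$

*Proof:* See Appendix C.

Thus, for a fixed prior as in Theorem 9 and small $\varepsilon$, the worst equilibrium loses at most a constant factor more than the best cooperative team with the same information.

## VII. Examples

Take $n=d=2$, $A=B=I$, $b_j=0$ and $x^0(z)=e^{-T}z$, and identify $\mathbb R^2$ with $\mathbb C$. Then $j^*(z)$ labels the destination nearest to $z$.

**Theorem 11.** Fix any $q,r,M>0$. In each case below, there are an odd integer $h$ and a horizon $T$ such that the statement holds for every $N\ge2$, every radial prior satisfying Assumption 1, and all small $\varepsilon$.

(i) Let the destinations be the $h$-th roots of unity and the origin. There is an equilibrium in which only types with $|z|\le C\varepsilon$ choose the origin. Its cost per agent exceeds $J^*$ by at least a positive constant independent of $\varepsilon$.

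(ii) Let the destinations be the $h$-th roots of unity alone, so that Assumption 2 holds. There are sets of destinations $\Sigma(z)$, containing all destinations when $|z|\le1/2$, with the following property. For almost every $z$, each element of $\Sigma(z)$ maximizes (3) against some profile supported in $\Sigma$.

*Proof:* See Appendix D.

In (i), only the existence of an indifferent type fails. The group then neglects the central destination even when nearly all its members prefer it. In (ii), iterated deletion of destinations that are never best responses removes nothing for almost all types in a fixed disc. Nevertheless, for diffuse priors, Theorem 9 determines the limiting outcome of every equilibrium.

## VIII. Conclusion

When the agents of [1] must infer the center of the population from their own types, they need no agreement to make the right collective choice. Under Assumptions 1 and 2, with a diffuse prior and $N\ge\max\{2,d\}$, all equilibria approach the social optimum at the best rate that decentralized information allows. We have not treated non-Gaussian types or sharply informative priors. It also remains open to describe the equilibria when the spread is large enough for the population to split substantially.

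## Appendix A

### A. Proof of Lemma 1

Let $\mathcal Lu\in H$ and $\mathcal L_Tu\in\mathbb R^n$ be the path and the final state produced by $u$ from the origin. The tracking cost has Hessian
$$\mathcal H=rI+q_N\mathcal L^*\mathcal L+M\mathcal L_T^*\mathcal L_T$$
in $u$. Its first order condition gives the stated path, with $R=q_N\mathcal L\mathcal H^{-1}\mathcal L^*$ and $F=M\mathcal L\mathcal H^{-1}\mathcal L_T^*$. Since $\mathcal H\ge(q_N+r/\|\mathcal L\|^2)\mathcal L^*\mathcal L$, we may take $\tau=q\|\mathcal L\|^2/(r+q\|\mathcal L\|^2)$.

The optimal cost is quadratic in $y$. Its gradient is $q_N(y-x)=q_N(I-R)(y-y_j(z))$, where $x$ is the optimal path. Minimizing over $y$ as well as $u$ removes the tracking term. Hence the minimum over $y$ is $c_j(z)$, attained at the optimal path without social effect. This proves (2).

If $Fp=0$, the final value of this path vanishes, so $\mathcal L_T\mathcal H^{-1}\mathcal L_T^*p=0$. Then $\mathcal L_T^*p=0$, and $p=0$ by controllability. If $p^\top K_2p=0$, then $\mathcal L^*Fp=0$, and $Fp=0$ because $Fp$ is in the range of $\mathcal L$. Thus $K_1$ and $K_2$ are positive definite. The bounds are uniform by continuity in $q_N\in[q/4,q]$. ∎

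### B. Proof of Lemma 2

Let $\bar x_{-i}$ be the mean path of the other agents, with $\bar x_{-i}=\bar x$ if $N=\infty$. Then $q|x_i-\bar x|^2=q_N|x_i-\bar x_{-i}|^2$. Given $z_i$, the decision of agent $i$ is independent of $\bar x_{-i}$. The agent therefore faces the tracking problem for
$$\hat y_i(z)=\mathbb E[\bar x_{-i}\mid z_i=z],$$
plus the cost $\frac{q_N}2\mathbb E[\|\bar x_{-i}-\hat y_i\|^2\mid z_i]$, which it cannot affect.

In equilibrium, Lemma 1 gives $\hat y=WG(F_0x^0+F\bar p+R\hat y)$. The operators $W$ and $G$ are contractions in mean square and commute with $R$. The unique solution is thus $\hat y=\sum_kR^{k-1}W^kG^k(F_0x^0+F\bar p)$, and
$$\hat y_i-y_j=\sum_{k\ge1}R^{k-1}\Big\{F_0(G^kx^0-x^0)+F\big((W^kG^k\bar p)_i-p_j\big)\Big\}.\tag{8}$$
Substituting (8) in (2) shows that the cost of $p_j$ is $-U_{ij}$ plus a term independent of $j$. Conversely, let $\lambda$ be a best response to itself, and define $\hat y$ by the series. If the agents choose according to $\lambda$ and track $\hat y$ optimally, their paths reproduce $\hat y$. They therefore form an equilibrium.

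The set of profiles is convex, and is compact and metrizable in the weak-$*$ topology of $L^\infty$. Each $G^k(z,\cdot)$ has a density, so weak-$*$ convergence of profiles implies pointwise, locally bounded convergence of the scores. A profile $\lambda'$ is a best response exactly when
$$\int_{\mathcal B}\sum_j\lambda'_{ij}\big(\max_kU_{ik}-U_{ij}\big)=0$$
for every $i$ and every ball $\mathcal B$. The best response correspondence therefore has convex values and a closed graph. A correspondence with closed graph and nonempty convex values on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point [23]. ∎

### C. Proof of Lemma 3

Given $z_i=z$, the vector $(\theta-z)/\varepsilon$ has density $\omega(z,\xi)=\pi(z+\varepsilon\xi)/\Gamma\pi(z)$ with respect to the standard Gaussian law. Both $\log\pi$ and $\log\Gamma\pi$ are $\kappa$-Lipschitz. Hence
$$|\omega-1|\le C\kappa\varepsilon e^{2|\xi|},\qquad|\nabla_z\omega|\le C\kappa e^{|\xi|}.$$
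For Lipschitz $\phi$ we have
$$(Q-\Gamma)\phi(z)=\mathbb E\big[(\phi(z+\varepsilon\xi)-\phi(z))(\omega(z,\xi)-1)\big].$$
Write the increment of $\phi$ as $\varepsilon\int_0^1\xi\cdot\nabla\phi(z+s\varepsilon\xi)\,ds$. Since both norms are invariant under translations, this formula and its derivative in $z$ give
$$\|(Q-\Gamma)\phi\|_\infty\le C\kappa\varepsilon^2\|\nabla\phi\|_\infty,\qquad\|\nabla(Q-\Gamma)\phi\|_\bullet\le C\kappa\varepsilon\|\nabla\phi\|_\bullet.$$
In particular, $\|\nabla G\phi\|_\bullet\le(1+C\kappa\varepsilon)\|\nabla\phi\|_\bullet$. Choose $c_1$ so that $(1+Cc_1)\tau<1$. The first two claims follow from
$$(G^k-\Gamma^{2k})f=\sum_{s=0}^{k-1}G^s(Q-\Gamma)\Gamma^{2(k-1-s)}\,\Gamma f.$$
Finally, $\Gamma x^0=x^0$, $\|\nabla\Gamma\bar p\|_\infty\le C/\varepsilon$, and $W$ is a contraction in both norms. This gives (4). ∎

## Appendix B

Let $\bar a=\max|a_j-a_k|$, a Lipschitz constant for every $g_j$. The set $\{g\le s\}$ lies in the union of the slabs $|(a_j-a_k)\cdot z|\le s$, $j\ne k$. Hence
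$$\|1_{\{g\le s\}}\|_*\le Cs.\tag{9}$$

### A. Proof of Lemma 4

Put $L_0=2+2D/\min_{j\ne k}|a_j-a_k|$ and $\Lambda=D+\bar aL_0$. Fix $z_*\notin\mathcal T$ with $g(z_*)>0$. Label the destinations so that $g_1(z_*)=0$ and $g_2(z_*)=g(z_*)$. On $\mathcal B=\mathcal B(z_*,L_0)$ we have $g_j>D$ for $j\ge3$, so only $p_1$ and $p_2$ are chosen there.

Let $a=a_1-a_2$, and let $Z$ be the compact set of $z\in\mathcal B$ at which $U_{i2}\ge U_{i1}$ for some $i$. On $Z$ we have $a\cdot z\le D$. Suppose that $z_*\in Z$, and let $\bar z$ maximize
$$\varphi(z)=a\cdot z-\tfrac{|a|}2\big(\sqrt{1+|z-z_*|^2}-1\big)$$
over $Z$. From $\varphi(\bar z)\ge\varphi(z_*)=g(z_*)$ we obtain $a\cdot\bar z\ge g(z_*)$ and $|\bar z-z_*|\le L_0-1$.

We have $|\nabla\varphi|\ge|a|/2$, and the Hessian of $\varphi$ has norm at most $|a|/2$. Let $\nu$ be the direction of $\nabla\varphi(\bar z)$. If $\nu\cdot\zeta>|\zeta|^2$, then $|\zeta|<1$ and $\varphi(\bar z+\zeta)>\varphi(\bar z)$. All agents of type $\bar z+\zeta$ therefore choose $p_1$.

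Take $\zeta=s\xi$, and write $\xi=(\xi_1,\xi')$ with $\xi_1=\nu\cdot\xi$. If $0<\xi_1\le s|\xi|^2$, then $\xi_1\le2s|\xi'|^2$ or $\xi_1\ge1/(2s)$. Hence
$$\mathbb P(\nu\cdot\zeta>|\zeta|^2)\ge\tfrac12-Cs,\qquad\mathbb P(|\zeta|>1)\le Cs.\tag{10}$$
By (4),
$$U_{i1}-U_{i2}=a\cdot z+\sum_k(W^k\Gamma^{2k}f^k)_i+O(\varepsilon),\qquad f_i^k=(p_1-p_2)^\top K_k\Big(\bar p_i-\frac{p_1+p_2}2\Big).$$
On $\mathcal B$ we have $f_i^k=(\lambda_{i1}-\frac12)|p_1-p_2|_k^2$, and $|f_i^k|\le C\tau^k$ everywhere. Applying (10) with $s=\sqrt{2k}\,\varepsilon$ bounds the $k$-th term at $\bar z$ below by $-C\tau^k\sqrt k\,\varepsilon$. Thus $U_{i1}-U_{i2}\ge g(z_*)-C_1\varepsilon$ at $\bar z$, for all $i$. Since $\bar z\in Z$, we get $g(z_*)\le C_1\varepsilon$. This proves the first claim.

Now let $\mathcal B'$ be a unit ball at distance greater than $1$ from $\mathcal T$. On it, $\delta\le D1_{\{g\le C_1\varepsilon\}}$. If $z\in\mathcal B'$, $|\zeta|\le1$ and $g(z)>C_1\varepsilon+\bar a|\zeta|$, then type $z+\zeta$ chooses $p_{j^*(z)}$. By (5) and (9), with $\zeta=\sqrt k\,\varepsilon\xi$,
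$$\int_{\mathcal B'}V_k\le C\tau^k\big(\mathbb P(|\zeta|>1)+\varepsilon+\mathbb E|\zeta|\big)\le C\tau^k\sqrt k\,\varepsilon.$$
Hence $\int_{\mathcal B'}(\delta+V)\le C\varepsilon$. This settles the case $l=2$, in which $\mathcal T$ is empty.

Because no three $a_j$ are collinear, $\mathcal T$ lies within a bounded distance of finitely many subspaces of codimension two. A ball of radius $L$ can thus be covered by $CL^d$ unit balls, of which at most $CL^{d-2}$ come within distance $1$ of $\mathcal T$. This gives (6). ∎

### B. Proof of Lemma 5

The function $\bar U_i=\max_jU_{ij}$ is Lipschitz. If $\lambda_{ij}(z)>0$, the nonnegative function $\bar U_i-U_{ij}$ vanishes at $z$, and so does its gradient when it exists. Therefore
$$0=\int\operatorname{div}(\bar U_iX)=\int\sum_j\lambda_{ij}\operatorname{div}(U_{ij}X).\tag{11}$$
We average over $i$ and insert (4).

*Interaction terms.* Fix $k$, and write $t=k\varepsilon^2$, $v=v^k$ and $[\cdot,\cdot]=[\cdot,\cdot]_k$. Repeated indices $m,m'$ are summed. Since $\Gamma^k$ is symmetric, the terms containing $K_k$ contribute
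$$\int\Big\{-\frac12\Big\langle\sum_j\lambda_{ij}|p_j|_k^2\Big\rangle\operatorname{div}X+[\Gamma^k(\bar p\operatorname{div}X),v]+[\Gamma^k(X_{m'}\bar p),\partial_{m'}v]\Big\}.\tag{12}$$
For $\zeta\sim\mathcal N(0,tI)$ we have $\mathbb E[\zeta_m\bar p(z+\zeta)]=t\,\partial_mv(z)$. Taylor's formula for $X$ then gives, with errors measured in $L^1$,
$$\Gamma^k(\bar p\operatorname{div}X)=v\operatorname{div}X+O_X(\sqrt t),\qquad\Gamma^k(X_{m'}\bar p)=X_{m'}v+t\,\partial_mX_{m'}\,\partial_mv+O_X(t).$$
Replacing $\lambda_{ij}$ by $\Gamma^k\lambda_{ij}$ in the first term of (12) costs $O_X(\tau^k\sqrt t)$. Also $|\nabla v|\le C/\sqrt t$, and
$$\int X_{m'}[v,\partial_{m'}v]=-\tfrac12\int[v,v]\operatorname{div}X.$$
So (12) equals
$$-\int\big\{V_k\operatorname{div}X-(S_k)_{mm'}\,\partial_mX_{m'}\big\}+O_X(\tau^k\sqrt k\,\varepsilon).$$
These errors sum to $O_X(\varepsilon)$.

*Terms due to the prior.* By Lemma 3, the $e_{ij}$ contribute at most $C_X\kappa\varepsilon(1+\|\nabla\Gamma\bar p\|_*)$. For any $j$,
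$$\varepsilon\,\partial_m\Gamma\bar p_i(z)=\mathbb E[\xi_m(\bar p_i(z+\varepsilon\xi)-p_j)].$$
The standard Gaussian density times $|\xi|$ is at most a constant times the $\mathcal N(0,2I)$ density. Consequently,
$$\varepsilon|\nabla\Gamma\bar p_i|\le C\min_j(1-\Gamma^2\lambda_{ij})\le C\sum_{j\ne j'}(\Gamma^2\lambda_{ij})(\Gamma^2\lambda_{ij'}).$$
Since $K_2\ge cI$, the right side is at most a constant times the variance, in the norm $|\cdot|_2$, of a destination with law $\Gamma^2\lambda_i$. The average of these variances is at most $2V_2$, because $W^2\le I$. Hence $\varepsilon\|\nabla\Gamma\bar p\|_*\le C\mathcal E$, and (11) gives (7). ∎

### C. Proof of Lemma 6

Let $f$ be a real random variable with at most $l$ values, defined jointly with $\xi$. We claim that
$$|\operatorname{Cov}(\xi,f)|^2\le(1-\eta)\operatorname{Var}f.\tag{13}$$
We may assume that $f$ is not constant and that the covariance points along the first axis. The best affine predictor of $\xi_1$ from $f$ has mean square error $1-\operatorname{Cov}(\xi_1,f)^2/\operatorname{Var}f$. It takes at most $l$ values. With probability at least $1/2$, $\xi_1$ is farther than $1/(2l)$ from all of them. The error is thus at least $\eta$, which proves (13).

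Fix $k$ and put $t=k\varepsilon^2$. Apply (13) to the coordinates of $K_k^{1/2}p$, where $p$ is the choice of agent $i$ at type $z+\sqrt t\,\xi$. Since $\sqrt t\,\partial_mv_i^k=\operatorname{Cov}(\xi_m,p)$ and $W^k\le I$, we obtain
$$t\Big\langle\sum_m|\partial_mv_i^k|_k^2\Big\rangle\le2(1-\eta)V_k.\tag{14}$$
Split $v^k$ into $\langle v^k\rangle$ and $v^k-\langle v^k\rangle$. This gives $S_k=S'+\mu S''$, where $\mu=(1-N)^{-k}$, or $\mu=0$ if $N=\infty$. The matrices $S'$ and $S''$ are positive semidefinite, and their traces add up to the left side of (14). The first inequality follows.

For the second, $\operatorname{tr}S''-s\,\nu^\top S''\nu$ lies between $-(d-2)\operatorname{tr}S''$ and $\operatorname{tr}S''$. Since $|\mu|\le1$ and $|\mu|(d-2)\le1$,
$$\operatorname{tr}S_k-s\,\nu^\top S_k\nu\le\operatorname{tr}S'+\operatorname{tr}S''.$$
Use (14) and sum over $k$. ∎

### D. Proof of Lemma 7

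Let $\rho=|z-z_1|$ and $\nu=(z-z_1)/\rho$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take
$$X=w(\rho)(z-z_1),\qquad w(\rho)=(1+\rho^2)^{-\alpha/2}\chi(\rho/L).$$
If $p_j$ is chosen somewhere in $\mathcal B(z_1,2L)$, the hypothesis makes $g_j$ homogeneous of degree one about $z_1$ on that ball. Hence $X\cdot\nabla g_j=wg_j$ almost everywhere. The integrand of (7) is therefore
$$w\big\{(d+1)\delta+dV-\operatorname{tr}S\big\}+\rho w'\big\{\delta+V-\nu^\top S\nu\big\}.$$
We have $\rho w'=-sw+O(L^{-\alpha})1_{\{\rho\le2L\}}$, where $s=\alpha\rho^2/(1+\rho^2)\in[0,\alpha]$. By Lemma 6,
$$(d-s)V-\operatorname{tr}S+s\,\nu^\top S\nu\ge(2-\eta)V-2(1-\eta)V=\eta V.$$
The integrand is thus at least
$$\eta w(\delta+V)-CL^{-\alpha}(\delta+V)1_{\{\rho\le2L\}}.$$
Integrate, and apply (7) and (6). ∎

### E. Proof of Theorem 8

If $d=1$, Assumption 2 forces $l=2$ and Lemma 4 applies. Let $d\ge2$.

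For a set $\mathcal J$ of indices, let $E_{\mathcal J}$ be the subspace on which the $a_j\cdot z$, $j\in\mathcal J$, are equal. There are finitely many such sets, so for some $C_*$,
$$\operatorname{dist}(z,E_{\mathcal J})\le C_*\max_{j,k\in\mathcal J}|(a_j-a_k)\cdot z|\le C_*\max_{j\in\mathcal J}g_j(z).$$
Define scales recursively, starting from $s_0=1$. Given $s_h$, choose $L_h\ge1+C_*s_h$ so large that
$$(2+C_*s_h)^\alpha\,C_2L_h^{-\eta}\le\tfrac14,$$
and put $s_{h+1}=s_h+D+\bar a(C_*s_h+2L_h)$.

Fix $z_0$. At most $l-1$ of the numbers $g_j(z_0)$ are positive, so for some $h\in\{0,\dots,l-1\}$ none lies in $(s_h,s_{h+1}]$. Let $\mathcal J=\{j:g_j(z_0)\le s_h\}$, and pick $z_1\in E_{\mathcal J}$ with $|z_1-z_0|\le C_*s_h$. For $j\notin\mathcal J$ we have $g_j>D$ on $\mathcal B(z_1,2L_h)$. Lemma 7 applies and gives
$$\int_{\mathcal B(z_0,1)}(\delta+V)\le\tfrac14\mathcal E+C'(\varepsilon+\kappa\mathcal E),$$
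where $C'=\max_{h<l}(2+C_*s_h)^\alpha C_{L_h}$ does not depend on $z_0$. Let $\kappa_0=\min\{c_1,1/(4C')\}$ and take the supremum over $z_0$. Since $\mathcal E$ is finite, $\mathcal E\le2C'\varepsilon$. ∎

## Appendix C

The densities of $\theta$ and $z_i$ have $1$-Lipschitz logarithms. Hence, for $f\ge0$,
$$\mathbb Ef(\theta)+\mathbb Ef(z_i)\le C\|f\|_*.\tag{15}$$
By (9), the event $g(\theta)\le\bar a\varepsilon|\xi_i|$ has probability at most $C\varepsilon$. Outside it, $j^*(z_i)=j^*(\theta)$. Distinguishing further whether $g(z_i)\le\sqrt\varepsilon$, we obtain for any strategies
$$\big\langle\mathbb P(j_i\ne j^*(\theta))\big\rangle\le C\sqrt\varepsilon+\mathbb E\delta(z_i)/\sqrt\varepsilon.\tag{16}$$

### A. Proof of Theorem 9

Existence is Lemma 2, and the lower bound follows from $J_i\ge c_{j_i}(z_i)$. By (5) and $K_1\ge cI$, we have $\mathsf p\le C\,\mathbb EV_1(\theta)$. Theorem 8 and (15) give
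$$\mathbb E\delta(z_i)+\mathsf p\le C\varepsilon.$$
With (16), this proves the last two claims.

Let $\tilde y_i=\hat y_i(z_i)-y_{j_i}(z_i)$. By (2) and the proof of Lemma 2,
$$\langle\mathbb EJ_i\rangle-J^*\le\mathbb E\delta(z_i)+\frac q2\big\langle\mathbb E\|\tilde y_i\|^2+\mathbb E\|\bar x_{-i}-\hat y_i(z_i)\|^2\big\rangle.\tag{17}$$
Consider the stationary Markov chain whose agent index moves by $W$ and whose type moves by $G$. At each step, draw a destination independently according to $\lambda$. Two consecutive steps have the law of two distinct random agents. After $k$ steps, the destination has therefore changed with probability at most $k\mathsf p$, and the type has moved by at most $Ck\varepsilon$ in $L^2$. Applying Jensen's and Minkowski's inequalities to (8) gives
$$\langle\mathbb E\|\tilde y_i\|^2\rangle^{1/2}\le C\sum_k\tau^k\big(k\varepsilon+\sqrt{k\mathsf p}\big)\le C\sqrt\varepsilon.$$

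The path $\hat y_i(z_i)$ is the best predictor of $\bar x_{-i}$ from $(z_i,j_i)$. By convexity, $\mathbb E\|\bar x_{-i}-\hat y_i(z_i)\|^2$ is at most the average of $\mathbb E\|x_{i'}-y_{j_i}(z_i)\|^2$ over the other agents $i'$. Lemma 1 gives $x_{i'}=y_{j_{i'}}(z_{i'})+R\tilde y_{i'}$. Averaged over $i$, this term is thus at most $C(\varepsilon^2+\mathsf p+\langle\mathbb E\|\tilde y_i\|^2\rangle)$. The right side of (17) is $O(\varepsilon)$. ∎

### B. Proof of Theorem 10

The planner sends agent $i$ along $y_{j^*(\theta)}(z_i)$. The term containing $\bar x$ then has expectation $O(\varepsilon^2)$. By (9) and (15),
$$\mathbb Eg_{j^*(\theta)}(z_i)\le\mathbb E\big[\bar a\varepsilon|\xi_i|\,1_{\{g(\theta)\le\bar a\varepsilon|\xi_i|\}}\big]\le C\varepsilon^2.$$

Now take any strategies, and let $\ell=\langle\mathbb EJ_i\rangle-J^*$. Strong convexity in $u_i$ gives
$$J_i\ge c_{j_i}(z_i)+c\|x_i-y_{j_i}(z_i)\|^2+\tfrac q2\|x_i-\bar x\|^2.$$
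For a random pair of distinct agents, $\mathbb E\|x_i-x_{i'}\|^2\le4\langle\mathbb E\|x_i-\bar x\|^2\rangle$. Since $F$ is injective,
$$1_{\{j\ne j'\}}\le C\|y_j(z)-y_{j'}(z')\|^2+C|z-z'|^2.$$
These three inequalities imply
$$\mathbb E\delta(z_i)+\mathsf p\le C(\ell+\varepsilon^2).\tag{18}$$

We may assume $\ell\le\varepsilon$. The convex hull of the $a_j$ has at least two vertices. After relabeling, there are thus a ball $\mathcal B$ on which $j^*=1$ and a translate $\mathcal B+v_0$ on which $j^*=2$. Let $f=\Gamma\langle\lambda_{i1}\rangle$, which is $1/\varepsilon$-Lipschitz. By (16) and (18), for small $\varepsilon$, at least half of the points $\theta\in\mathcal B$ satisfy $f(\theta)>2/3$ and $f(\theta+v_0)<1/3$. Each corresponding segment spends a length of at least $\varepsilon/3$ in $\{1/3\le f\le2/3\}$. Since $\pi$ is bounded below on compact sets, Fubini's theorem gives $\mathbb E[f(\theta)(1-f(\theta))]\ge c\varepsilon$.

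Given $\theta$, two independent draws of an agent and a type disagree with probability at least $2f(1-f)$. This probability is at most twice that for distinct agents: if the same agent is drawn twice, compare both draws with a different agent. Hence $\mathsf p\ge c\varepsilon$, and (18) completes the proof. ∎

## Appendix D: Proof of Theorem 11

### A. Preliminaries

In this appendix, constants in $O(\varepsilon)$ may depend on $h$ and $T$, while $c$ and $C$ do not. Lemmas 1–3 apply, since they do not use Assumption 2. The matrices $C_0$ and $K_k$ are multiples of the identity, and we treat them as numbers.

Solving $\dot x=x+u$ backward gives $\|x\|\le|x(T)|+\|u\|$. Hence $\tau<1$ can be chosen independently of $T$. The Euler–Lagrange equation gives
$$(Fp)(t)=\frac{M\sinh\omega t}{r\omega\cosh\omega T+(M-r)\sinh\omega T}\,p,\qquad\omega^2=1+q_N/r.$$
Thus $K\ge K_1\ge c$ for $T\ge1$, whereas $C_0\to0$ as $T\to\infty$. So $\beta=K/(K+C_0)$ tends to $1$, uniformly in $N$.

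Let $\zeta=\sqrt{2\mathsf k}\,\xi$, where $\mathsf k$ is independent of $\xi$ and $\mathbb P(\mathsf k=k)=K_k/K\le\tau^{k-1}$. Each moment of $\zeta$ is bounded uniformly in $T$ and $N$. If all agents use the same rule $\bar p$, the maximizers of (3) are the destinations nearest to
$$Y(z)=\beta\sum_k\frac{K_k}KG^k\bar p(z)+(1-\beta)\tilde z=\beta\,\mathbb E\bar p(z+\varepsilon\zeta)+(1-\beta)\tilde z+O(\varepsilon).$$
Here $\tilde z-z$ comes from the last term of (3). By radial symmetry and Lemma 3, $\tilde z$ is $z$ times a real factor $1+O(\varepsilon)$.

Let $[z]$ be the root of unity nearest to $z$. The points with the same nearest root form a *sector*, whose sides lie on symmetry axes of the polygon. We need the following fact.

*Sector property.* If $\bar p(z)=s(z)[z]$, with $s\ge0$ invariant under the symmetries of the polygon, then $Y$ maps each open sector into itself.

To see this, let $\nu$ be normal to a symmetry axis. The function $\nu\cdot\bar p$ is odd under reflection in the axis, and is nonnegative where $\nu\cdot z>0$. Gaussian convolution preserves both properties, because its kernel is larger at a point on the same side than at the mirror image. So does $Q$, because $\pi$ is radial. Hence $\nu\cdot Y(z)$ has the sign of $\nu\cdot z$.

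### B. Proof of (i)

Consider the profiles in which every agent of type $z$ chooses $[z]$ with probability $s(z)$, and the origin otherwise. Require $s$ to be invariant under the symmetries and equal to $1$ for $|z|\ge\rho\varepsilon$, where $\rho\ge1$. This set is convex and weak-$*$ closed. By the sector property, best responses use only $0$ and $[z]$. They use only $[z]$ if $[z]\cdot Y(z)>1/2$.

Let $|z|\ge\rho\varepsilon$. Then $|[z+\varepsilon\zeta]-[z]|\le2\pi/h+2|\zeta|/\rho$, so
$$[z]\cdot\mathbb E\bar p(z+\varepsilon\zeta)\ge\mathbb P(|z+\varepsilon\zeta|\ge\rho\varepsilon)-Ch^{-2}-C\rho^{-2}.$$
The probability increases with $|z|$. At $|z|=\rho\varepsilon$, it is at least
$$\mathbb P\big(\xi_1\ge-\xi_2^2/(2\rho)\big)\ge\tfrac12+c/\rho.$$
Choose $\rho$, then $h$, then $T$ large, and finally $\varepsilon$ small. Since $[z]\cdot\tilde z\ge0$, we get $[z]\cdot Y(z)>1/2$. The set therefore contains a best response to each of its elements, and Lemma 2 yields an equilibrium in it.

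For $|z|\le1/4$, every root has $g_j(z)\ge C_0/4$. The loss is thus at least $\frac{C_0}4\mathbb P(\rho\varepsilon\le|z_i|\le1/4)$, which stays bounded away from zero. ∎

### C. Proof of (ii)

For a small $\gamma>0$, put
$$f(\sigma)=\min\{4\pi,\gamma^2\sigma_+^2\},\qquad\psi(z)=f\big((1-|z|)/\varepsilon\big).$$
Let $\Sigma(z)$ consist of the roots whose closed sectors meet the arc $\{ze^{\mathrm is}:0\le s\le\psi(z)\}$. For small $\varepsilon$, it contains all roots when $|z|\le3/4$. The rules
$$\bar p^s(z)=[ze^{\mathrm is\psi(z)}],\qquad0\le s\le1,$$
are supported in $\Sigma$. Let $Y_s$ be the corresponding fields. We choose $\gamma$ small, then $h$ large, then $T$ large, then $\varepsilon$ small. Fix $z$ in an open sector.

If $|z|\ge1$, then $\Sigma(z)=\{[z]\}$, which is the best response to $\bar p^0$ by the sector property.

If $|z|\le1/2$, take any root $p$. Use the rule equal to $p$ on the disc of radius $3/4$ and to $\bar p^0$ elsewhere. Then $Y(z)=p+O(1-\beta)+O(\varepsilon)$, so $p$ is the best response.

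Finally, let $1/2<|z|<1$ and $\Delta=\psi(z+\varepsilon\zeta)-\psi(z)$. We have $|\Delta|\le C\gamma|\zeta|$, and
$$\frac{|z|\,Y_s(z)}{z\,e^{\mathrm is\psi(z)}}=\mathbb Ee^{\mathrm is\Delta}+O(1/h+1-\beta)+O(\varepsilon).\tag{19}$$
The real part of (19) is positive, and $Y_s(z)$ is continuous in $s$ by dominated convergence. Hence $Y_s(z)/z$ has a continuous argument $\phi(s)$ within $\pi/2$ of $s\psi(z)$. At $s=0$, $Y_s(z)$ is in the sector of $z$. It suffices to show that $\phi(1)\ge\min\{\psi(z),2\pi\}$, for then $Y_s(z)$ visits the sector of every element of $\Sigma(z)$.

This is clear if $\psi(z)\ge3\pi$. Otherwise, put $\sigma=(1-|z|)/\varepsilon$. For $\gamma|t|\le\sqrt{4\pi}-\sqrt{3\pi}$, the truncation in $f$ is inactive and
$$f(\sigma+t)+f(\sigma-t)-2f(\sigma)\ge\gamma^2t^2.$$
For other $t$, the left side is at least $-6\pi$. It is thus at least $\gamma^2t^2-C\gamma^3|t|^3$ for all $t$. The radial component $\zeta_1$ of $\zeta$ is symmetric with variance at least $2$, and
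$$\psi(z+\varepsilon\zeta)=f(\sigma-\zeta_1)+O(\varepsilon|\zeta|^2).$$
It follows that $\mathbb E\sin\Delta\ge\gamma^2-C\gamma^3-O(\varepsilon)$. With our choice of parameters, (19) has positive imaginary part at $s=1$. Hence $\phi(1)>\psi(z)$. ∎
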